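# A Sharp Limit on Risk Aversion in Tabular Off-Policy TRC at Long Horizons

Claude

*Autonomous unpublished manuscript*

**Abstract.** Off-policy TRC is a safe reinforcement learning (RL) method that enforces a conditional value at risk (CVaR) constraint through surrogates for the first two moments of the cost return. We determine how much risk aversion these surrogates can support. We consider finite communicating environments with a strictly feasible, binding constraint, exact critics, and tabular policies whose action probabilities are bounded away from zero. In every such environment, at any fixed risk level α < 1 and with a sufficiently long horizon, the surrogate reverses the leading term of the constraint gradient. With a finite replay buffer and a sufficiently small trust region, the method then drives every initial policy to nearly the largest possible average cost. We also locate the transition when the risk-neutral optimum is unique. As the horizon grows, safe near-optimal fixed points exist if the limiting safety margin is below the variance-to-mean ratio of the cost, and they do not exist if it is above. Centering the cost removes this barrier.

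## I. INTRODUCTION

Safe RL seeks high returns under explicit limits on a cost signal. A limit on the expected cost says little about bad episodes, so several methods constrain CVaR instead. Kim and Oh proposed a trust region method of this kind, called TRC [1], and extended it to replay buffers as off-policy TRC [2]. Both use the Gaussian formula for CVaR, which is the mean of the cost return plus $\kappa$ standard deviations.

The guarantee for off-policy TRC rests on Theorem 1 of [2]. It asserts that the constraint exceeds its surrogate by at most a multiple of the product of two policy distances. However, its proof treats the cost value function of the new policy as that of the old policy. This drops a term that is known to appear in the exact gradient of the second moment [3]. A biased gradient can still be useful, so it remains to find the range in which the method works.

We show that this range shrinks as the horizon $H=1/(1-\gamma)$ grows. The dropped term is about $\kappa\sqrt H$ times as large as the whole constraint gradient. Once it dominates, the surrogate reports that incurring more cost makes the policy safer.

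We establish three results for the tabular method with exact critics, in the communicating environments of Section III.

1. The surrogate error is of first order in the policy step, with a coefficient of exact order $\kappa H^{3/2}$. The bound in [2] therefore fails, and no remainder depending only on the policy distances can certify a local decrease of the constraint.
2. For a binding constraint, a long horizon, a finite buffer, and a small trust region, off-policy TRC approaches the largest possible cost from every initial policy.
3. If the constraint is binding and the risk-neutral optimum is unique, safe near-optimal fixed points disappear at an explicit threshold on $\kappa\sqrt H$. We prove both sides of this threshold.

## II. RELATED WORK

### A. Risk Measure-Constrained RL

Sobel [4] derived the Bellman equation for the variance of a discounted return. Prashanth and Ghavamzadeh [3, Lemma 1] gave the exact gradient of the second moment, including the term omitted in [2]. That term is thus not new. Our contribution concerns its size, its sign, and its effect on training.

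The on-policy analysis in [1] states a remainder linear in the policy distance and then discards it within the trust region. We show that a linear remainder is necessary and outweighs the decrease predicted by the surrogate. Tangri and Calliess [5] avoid the omission by adding the accumulated cost to the state, so our negative results do not apply to their method.

### B. Off-Policy Safe RL

Off-policy TRC combines the constrained update of Achiam *et al.* [6] with the off-policy surrogate of Meng *et al.* [7]. The product-form error bound for expected returns is unaffected by our results. Kim *et al.* [8] build on the surrogates of [2] to handle multiple constraints. Their recovery rule differs, and we do not analyze it.

### C. Other Biased Policy Updates

The closest result in spirit is due to Nota and Thomas [9]. They construct an environment, with one policy parameter shared across states, in which a different biased update approaches the worst policy. The failure proved here needs neither parameter sharing nor a specially built environment. Our remedy borrows the idea of reward centering from Naik *et al.* [10].

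## III. BACKGROUND

### A. Safe Reinforcement Learning

Consider a constrained Markov decision process (CMDP) with finite state and action spaces $\mathcal S,\mathcal A$, transition model $\mathcal P$, initial distribution $\rho$, and reward and cost functions $R,C:\mathcal S\times\mathcal A\times\mathcal S\to[0,1]$. Fix any $p\in(0,1/|\mathcal A|)$ and let
$$\Pi:=\{\pi:\ \pi(a|s)\ge p\ \text{ for all }s,a\}.$$
The floor $p$ keeps importance ratios and KL divergences bounded.

For $X\in\{R,C\}$, write $V_X^\pi$, $A_X^\pi$, and $J_X(\pi)$ for the discounted value, advantage, and expected return. Write $\eta_X(\pi)$ for the long-run average per step. Let $\eta_{\min}$ and $\eta_{\max}$ be the extremes of $\eta_C$ on $\Pi$, and let $d$ be the cost limit. We assume the following throughout.

**Assumption 1.** The CMDP is communicating, meaning that every state can be reached from every other state, and $\eta_{\min}<d<\eta_{\max}$.

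The constraint is *binding* if every maximizer of $\eta_R$ on $\Pi$ has $\eta_C>d$.

Constants in $O$, $\Omega$, and $\Theta$ depend only on $(\mathcal S,\mathcal A,\mathcal P,\rho,R,C,p,d)$ unless stated otherwise. All estimates are for $H$ larger than such a constant.

### B. Conditional Value at Risk for Trust Region Method

Let $C_\pi=\sum_t\gamma^tC(s_t,a_t,s_{t+1})$ be the cost return, $J_S(\pi)$ its second moment, and $\sigma(\pi)$ its standard deviation. For a risk level $\alpha\in(0,1)$, put $\kappa=\phi(\Phi^{-1}(\alpha))/\alpha$, where $\phi$ and $\Phi$ are the standard normal density and distribution function. The problem in [2] is
$$\underset{\pi}{\text{maximize}}\ J_R(\pi)\quad\text{s.t.}\quad F(\pi):=J_C(\pi)+\kappa\sigma(\pi)\le dH. \tag{1}$$
We call $\pi$ *safe* if it satisfies this constraint, and call $\kappa\sigma$ the *safety margin*. A bounded nonconstant return is never exactly Gaussian. We therefore read CVaR in [2] as the formula $F$, which is all that the proofs there use.

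Let $d^\pi$ and $d_2^\pi$ be the normalized state distributions with discounts $\gamma$ and $\gamma^2$, and put $H_2=1/(1-\gamma^2)$. Define
$$A_S^\pi(s,a):=\mathbb E[C_\pi^2\mid s_0=s,a_0=a]-\mathbb E[C_\pi^2\mid s_0=s],$$
$$D(\pi,\pi'):=\max_sD_{\rm TV}(\pi(\cdot|s),\pi'(\cdot|s)).$$

### C. Off-Policy TRC

A replay buffer $\mu$ is a mixture of policies in $\Pi$. The quantities $d^\mu$, $d_2^\mu$, and the expected divergence $Z:=D_{\rm KL}(\mu\|\pi)$ are averaged over its components, while $D(\mu,\pi)$ is the maximum over them. During training, the components are the last $L$ iterates, with arbitrary weights.

Given the current policy $\pi$, set
$$\ell_X(\pi'):=\mathbb E_{d^\mu,\pi'}[A_X^\pi]\quad(X=R,C),\qquad \ell_S(\pi'):=\mathbb E_{d_2^\mu,\pi'}[A_S^\pi].$$
The surrogate constraint of [2] is
$$\overline F(\pi'):=J_C(\pi)+H\ell_C+\kappa\sqrt{J_S(\pi)+H_2\ell_S-(J_C(\pi)+H\ell_C)^2}.$$
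Its linearization in the action probabilities is $F(\pi)+G(\pi')$, where
$$G(\pi'):=H\ell_C+\frac{\kappa}{2\sigma(\pi)}\big(H_2\ell_S-2HJ_C(\pi)\ell_C\big). \tag{2}$$
The adaptive trust region of size $\delta>0$ is
$$\mathcal T:=\{\pi'\in\Pi:\ \mathbb E_{d^\mu}D_{\rm KL}(\pi\|\pi')\le\delta-\delta_{\rm old}\},\qquad \delta_{\rm old}:=\sqrt{Z(\delta+Z/4)}-Z/2.$$
The next policy is any solution of
$$\underset{\pi'\in\mathcal T}{\text{maximize}}\ \ell_R(\pi')\quad\text{s.t.}\quad F(\pi)+G(\pi')\le dH. \tag{3}$$
If (3) is infeasible, a *recovery step* minimizes $G$ over $\mathcal T$. All expectations and critics are exact. Our results also hold when the KL term in $\mathcal T$ is replaced by its quadratic approximation, as in [2].

## IV. MAIN RESULTS

We first compare the surrogate with the true constraint. We then follow the iterates of (3), and finally find the largest risk aversion that the update supports.

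### A. Lower Bound

The comparison is governed by the multiplier
$$M(\pi):=1-\frac{\gamma}{1+\gamma}\,\frac{\kappa J_C(\pi)}{\sigma(\pi)}.$$

**Theorem 1.** *For any $\mu$ and $\pi,\pi'\in\Pi$, with $D=D(\pi,\pi')$, we have $1-M(\pi)=\Theta(\kappa\sqrt H)$ and*
$$F(\pi')-F(\pi)=H\,\ell_C(\pi')+O\big(\kappa\sqrt H D+H D(\mu,\pi')D\big), \tag{4}$$
$$G(\pi')=M(\pi)H\,\ell_C(\pi')+O\big(\kappa\sqrt H D\big). \tag{5}$$
*Now fix $\alpha$ and a policy $\pi$ with $\eta_C(\pi)<\eta_{\max}$, and let $\mu=\pi$. For all sufficiently large $H$, the following hold, with constants that may depend on $\pi$.*

*(a) The surrogate error satisfies*
$$\limsup_{\pi'\to\pi}\frac{F(\pi')-\overline F(\pi')}{D(\pi,\pi')}=\Theta(\kappa H^{3/2}).$$

*(b) If $\psi(0)=0$ and $F(\pi')\le\overline F(\pi')+\psi(D(\pi,\pi'))$ near $\pi$, then the right-hand side has a strict local minimum at $\pi$.*

The proof is in Appendix B. For $\mu=\pi$, Theorem 1 of [2] asserts a remainder of order $D^2$, which contradicts (a). Part (b) shows that enlarging the remainder does not help: a valid bound of this form certifies no nearby policy as safer.

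### B. Convergence to the Largest Cost

When $M<0$, the recovery step increases the cost. The next theorem shows that the reward objective, the replay buffer, and the adaptive radius cannot prevent this.

**Theorem 2.** *There is a constant $K$ with the following property. Let*
$$\frac K{\sqrt H}\le\kappa\le\frac{\sqrt H}K,\qquad (L+\kappa\sqrt H)\sqrt\delta\le\frac1K. \tag{6}$$
*Suppose that either*

*(a) the constraint is binding and $\pi_0\in\Pi$ is arbitrary, or*

*(b) $F(\pi_0)\ge dH+K\kappa H^{3/2}\sqrt\delta$.*

*Then there is $k_0=O(L\delta^{-1/2}\log H)$ such that every iterate $\pi_k$ with $k\ge k_0$ is unsafe and satisfies*
$$\eta_C(\pi_k)\ge\eta_{\max}-O(1/H+L\sqrt\delta),\qquad \Pr(C_{\pi_k}>dH)\ge1-O(1/H).$$

The proof is in Appendix C. For fixed $\alpha$ and $L$, condition (6) holds when $H$ is large and $\delta$ is at most a small multiple of $1/H$. Case (a) includes initialization at the optimal safe policy. Case (b) covers any unsafe initial policy once $\delta$ is small enough, whatever the reward.

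The main step uses an exact penalty function with the wrong sign. Until the violation is large, every update increases the reward *plus* a multiple of the constraint violation.

### C. Critical Risk Level

Call $\pi$ a *fixed point* if the update with $\mu=\pi$ can return $\pi$. Let
$$\varsigma(\pi)^2:=\lim_{n\to\infty}\frac1n{\rm Var}\sum_{t<n}C(s_t,a_t,s_{t+1})$$
be the asymptotic variance of the cost.

**Theorem 3.** *Suppose that the constraint is binding and that $\max\{\eta_R(\pi):\pi\in\Pi,\ \eta_C(\pi)\le d\}$ has a unique solution $\pi^\circ$. Let $\gamma\to1$ with $\kappa=o(\sqrt H)$ and $\kappa\sqrt H\to z\in[0,\infty]$. The optimal value of (1), divided by $H$, tends to $\eta_R(\pi^\circ)$. Put*
$$z^*:=\sqrt2\,\varsigma(\pi^\circ)/d .$$

*(a) If $z<z^*$, there are safe fixed points $\pi_\gamma$ for all $\gamma$ near one, with $\pi_\gamma\to\pi^\circ$.*

*(b) If $z>z^*$, there is $\epsilon>0$ such that, for all $\gamma$ near one, every safe fixed point has $\eta_R\le\eta_R(\pi^\circ)-\epsilon$.*

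The proof is in Appendix D. The theorem holds for every trust region size. It makes no claim about $z=z^*$ or about the stability of the fixed points in (a).

The margin $\kappa\sigma(\pi^\circ)$ tends to $z\varsigma(\pi^\circ)/\sqrt2$. Hence, the critical safety margin is
$$\varsigma(\pi^\circ)^2/d,$$
the variance-to-mean ratio of the cost. For independent zero-one costs it equals $1-d$, which is less than a single violation. In contrast, any fixed $\alpha<1$ requests a margin of order $\sqrt H$.

### D. Centered Surrogate Function

The barrier comes from the surrogate rather than from problem (1). Subtracting $(1-\gamma)J_C(\pi)$ from every cost before computing (2) gives
$$G_0(\pi'):=H\ell_C(\pi')+\frac{\kappa H_2}{2\sigma(\pi)}\,\mathbb E_{d_2^\mu,\pi'}\big[A_S^\pi-2J_C(\pi)A_C^\pi\big].$$
This is not the exact gradient, but it has the correct leading term and needs no additional critic.

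**Corollary 1.** *Under the assumptions of Theorem 3, replace $G$ by $G_0$ in the update. For every $z\in[0,\infty]$ and all $\gamma$ near one, fixed points exist and are all safe. Every sequence of them tends to $\pi^\circ$ as $\gamma\to1$.*

The proof is in Appendix E.

## V. EXAMPLE

We ask two questions: **1)** Does the failure occur at practical parameter values? **2)** Does a nearly Gaussian return protect against it? We use $\alpha=0.125$ and $d=0.025$ from [2], together with the customary $\gamma=0.99$. Then $\kappa\approx1.647$ and $\kappa\sqrt{H_2}\approx11.674$.

### A. One-State Environment

Take one state, two actions with costs zero and one, and $p\le0.01$. Let $q$ be the probability of the costly action, so that
$$F(q)=Hq+\kappa\sqrt{H_2\,q(1-q)}.$$
The two values of $A_S$ differ by $1+2\gamma Hq$. By (2), the true and surrogate slopes are
$$H+\kappa\sqrt{H_2}\,\frac{1-2q}{2\sqrt{q(1-q)}}\qquad\text{and}\qquad H+\kappa\sqrt{H_2}\,\frac{1-2Hq}{2\sqrt{q(1-q)}}.$$

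At $q=0.016$, we have $\kappa\sqrt{H_2}(2Hq-1)>25.6>2H\sqrt q$. Since $(2Hq-1)/\sqrt q$ is increasing, the surrogate slope is negative for all $q\ge0.016$. All of these policies are unsafe, because $F$ is concave, $F(0.016)>3$, $F(1)=100$, and $dH=2.5$.

From such a policy, each update either increases $q$ by an amount bounded away from zero or moves it to $1-p$. Thus, **every initial violation rate of at least 1.6% is driven to the maximum $1-p\ge99\%$ in finitely many updates**, for any reward, buffer, and trust region size. Safe policies do exist, since $F(0.01)<2.17$.

### B. Effect of the Gaussian Assumption

At these parameter values, $M\ge0$ requires $J_C/\sigma\le(1+\gamma)/(\gamma\kappa)<1.221$. The fitted Gaussian then assigns probability above $0.11$ to negative cost returns, which cannot occur. Consequently, $M<0$ whenever the fitted Gaussian distribution function is uniformly accurate to within $0.11$. In the long-horizon regime of Theorem 1, an accurate Gaussian model therefore forces the reversal.

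## VI. CONCLUSIONS

Under the assumptions of Theorem 3, tabular off-policy TRC has safe near-optimal fixed points only up to a safety margin equal to the variance-to-mean ratio of the cost. At fixed risk levels and long horizons, small-step training instead approaches the largest possible cost. Centering the cost restores safe near-optimal fixed points.

These results do not cover neural policies or sampling error, and they do not dispute the measurements in [2]. Rare or bursty costs can keep $J_C/\sigma$ small, which may explain the success reported there.

## APPENDIX

### A. Preliminary

Every $\pi\in\Pi$ induces an irreducible transition matrix $P_\pi$ with stationary distribution $\nu^\pi$. Let $T_{s'}:=\min\{t\ge1:s_t=s'\}$. By compactness,
$$\tau:=\max_{\pi,s,s'}\mathbb E_\pi[T_{s'}\mid s_0=s]$$
is finite, and the mean return time formula gives $\nu^\pi\ge1/\tau$. Since $\eta_{\max}>0$, some possible transition has positive cost, so $\eta_{\min}>0$.

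We use $\sum_a\pi(a|s)A^\pi(s,a)=0$ for each advantage, and the performance difference identity [11]:
$$J_X(\pi')-J_X(\pi)=H\,\mathbb E_{d^{\pi'},\pi'}[A_X^\pi]. \tag{7}$$

**Lemma 1.** *Uniformly over $\pi,\pi'\in\Pi$, with $D=D(\pi,\pi')$:*

*(i) $d^\pi$ and $d_2^\pi$ equal $\nu^\pi+O(1/H)$, have entries at least $1/(2\tau)$, and change by $O(D)$ when $\pi$ is replaced by $\pi'$.*

*(ii) $V_X^\pi(s)$ and $J_X(\pi)$ equal $H\eta_X(\pi)+O(1)$, and $A_X^\pi=O(1)$.*

*(iii) $A_S^\pi=2J_C(\pi)A_C^\pi+O(1)$.*

*(iv) $\sigma(\pi)=\Theta(\sqrt H)$ and $\sigma(\pi')-\sigma(\pi)=O(\sqrt HD)$. Moreover, $\sigma/\sqrt H\to\varsigma/\sqrt2$ uniformly on $\Pi$, and $\varsigma$ is continuous and positive.*

*Proof.* Write ${\rm sp}(f)=\max f-\min f$. For $\beta\in[0,1)$ and $y=(I-\beta P_\pi)^{-1}f$, we claim that
$${\rm sp}(y)\le\tau\,{\rm sp}(f). \tag{8}$$
After adding a constant, assume $0\le f\le{\rm sp}(f)$. Then
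$$y(s)\ge\mathbb E_s[\beta^{T_{s'}}]\,y(s')\ge y(s')-\tau(1-\beta)y(s')\ge y(s')-\tau\,{\rm sp}(f),$$
which proves (8).

(i) Let $m^\pi$ be the normalized state distribution with discount $\beta$. For every $f$,
$$\langle m^\pi-\nu^\pi,f\rangle=(1-\beta)\langle\rho-\nu^\pi,y\rangle,\qquad \langle m^{\pi'}-m^\pi,f\rangle=\beta\langle m^{\pi'},(P_{\pi'}-P_\pi)y\rangle.$$
Apply (8) with $\beta=\gamma$ and $\beta=\gamma^2$.

(ii) This follows from $\langle\nu^\pi,V_X^\pi\rangle=H\eta_X(\pi)$ and ${\rm sp}(V_X^\pi)\le\tau$.

(iii) Write $V=V_C^\pi$ and define
$$e:=C(s,a,s')+\gamma V(s')-V(s),\qquad w(s):=\mathbb E_\pi[e^2\mid s],\qquad U(s):={\rm Var}(C_\pi\mid s_0=s).$$
By (ii), $e$ and $w$ are $O(1)$. Conditioning on the first transition gives
$$A_S^\pi(s,a)=2V(s)A_C^\pi(s,a)+\mathbb E[e^2+\gamma^2U(s')-U(s)\mid s,a]. \tag{9}$$
Averaging over $a\sim\pi$ recovers Sobel's equation $U=w+\gamma^2P_\pi U$. Hence $U=O(H)$, and ${\rm sp}(U)=O(1)$ by (8). The last term of (9) is therefore $O(1)$. Since $V(s)=J_C(\pi)+O(1)$, the claim follows.

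(iv) The law of total variance gives
$$\sigma^2={\rm Var}_\rho(V)+H_2\langle d_2^\pi,w\rangle. \tag{10}$$
This is $O(H)$. By (7) and (ii), $\max|A_C^\pi|\ge(\eta_{\max}-\eta_{\min})/2-O(1/H)$. Since $w(s)\ge p\max_aA_C^\pi(s,a)^2$, part (i) shows that (10) is also $\Omega(H)$.

Next, the difference $W:=V_C^{\pi'}-V_C^\pi$ equals $(I-\gamma P_{\pi'})^{-1}f$, where $f(s)=\sum_a(\pi'-\pi)(a|s)A_C^\pi(s,a)=O(D)$. Thus ${\rm sp}(W)$ and $(1-\gamma)W$ are $O(D)$. It follows that $e$, $w$, and ${\rm Var}_\rho(V)$ change by $O(D)$. By (i) and (10), $\sigma^2$ changes by $O(HD)$, so $\sigma$ changes by $O(\sqrt HD)$.

Finally, for fixed $\pi$, the vector $V-H\eta_C(\pi)$ converges to the bias $h$ as $\gamma\to1$ [12, Sec. 8.2]. By (10),
$$2\sigma^2/H\to\mathbb E_{\nu^\pi,\pi,\mathcal P}\big[(C-\eta_C+h(s')-h(s))^2\big].$$
The terms inside the square are martingale differences. Their partial sums differ from the centered cost sums by a bounded amount, so the limit is $\varsigma(\pi)^2$. The common Lipschitz bound on $\sigma/\sqrt H$ gives uniform convergence and continuity. The lower bound on $\sigma$ gives positivity. ∎

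**Lemma 2.** *For any $\mu$, any $\pi,\tilde\pi\in\Pi$, and $0\le t\le1/(2\tau)$, there is $\pi'\in\Pi$ with $D(\pi,\pi')\le2\tau t$ and*
$$\ell_X(\pi')=t\big(\eta_X(\tilde\pi)-\eta_X(\pi)+O(1/H)\big),\qquad X=R,C.$$

*Proof.* At state $s$, set $\pi'=\pi+t\,\frac{d^{\tilde\pi}(s)}{d^\mu(s)}(\tilde\pi-\pi)$. The mixing weight lies in $[0,2\tau t]\subseteq[0,1]$. By (7), $\ell_X(\pi')=t(J_X(\tilde\pi)-J_X(\pi))/H$. Apply Lemma 1(ii). ∎

### B. Proof of Theorem 1

Lemma 1 gives $J_C=\Theta(H)$ and $\sigma=\Theta(\sqrt H)$, so $1-M=\Theta(\kappa\sqrt H)$. By (7) and Lemma 1(i)–(ii),
$$\big(J_X(\pi')-J_X(\pi)\big)/H=\ell_X(\pi')+O\big(D(\mu,\pi')D\big). \tag{11}$$
Together with Lemma 1(iv), this proves (4).

By Lemma 1(iii) and $d_2^\mu-d^\mu=O(1/H)$,
$$\ell_S(\pi')=\sum_{s,a}d_2^\mu(s)(\pi'-\pi)(a|s)A_S^\pi(s,a)=2J_C(\pi)\ell_C(\pi')+O(D).$$
Substituting into (2) and using $H_2=H/(1+\gamma)$ proves (5).

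Now let $\mu=\pi$ and $a_*:=\max_{\pi'\ne\pi}\ell_C(\pi')/D(\pi,\pi')$. The ratio is constant along rays from $\pi$, and the maximum is attained because $\Pi$ is a polytope. Lemma 1(ii) gives $a_*=O(1)$. Lemma 2, applied to a cost maximizer, gives $a_*=\Omega(1)$.

For fixed $\gamma$, we have $\overline F=F(\pi)+G+o(D)$ as $\pi'\to\pi$. By (4) and (5), the limit superior in (a) equals
$$H(1-M)a_*+O(\kappa\sqrt H)=\Theta(\kappa H^{3/2}).$$

For (b), testing the assumed bound along a maximizing ray gives
$$\psi(t)\ge\big(H(1-M)a_*-O(\kappa\sqrt H)\big)t-o(t).$$
Since $M<0$ for large $H$, (5) gives $G(\pi')\ge(HMa_*-O(\kappa\sqrt H))D$ in every direction. Therefore,
$$\overline F(\pi')+\psi(D)-F(\pi)\ge\big(Ha_*-O(\kappa\sqrt H)\big)D-o(D),$$
which is positive for large $H$ and small $D>0$. ∎

### C. Proof of Theorem 2

The hidden constants below do not depend on $K$, which is chosen large at the end. Put $\omega:=1/H+L\sqrt\delta$. By (6), $H\ge K^2$ and $\omega\le2/K$.

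**Step 1: Size of the trust region.** At update $k$, let
$$r:=\sqrt{\delta-\delta_{\rm old}}=\frac{\delta}{\sqrt{\delta+Z/4}+\sqrt Z/2}\le\sqrt\delta .$$
On $\Pi$, the expected KL divergence and its quadratic approximation are both $\Theta(D^2)$. This follows from Pinsker's inequality, the bound $D_{\rm KL}\le\chi^2$, the floor $p$, and $d^\mu\ge1/(2\tau)$.

Hence, every $\pi'\in\mathcal T$ has $D(\pi_k,\pi')=O(r)$. Summing over the last $L$ steps gives $D(\mu,\pi')=O(L\sqrt\delta)$ and $Z=O(L^2\delta)$. Thus
$$r=\Omega(\sqrt\delta/L). \tag{12}$$

**Step 2: One update.** Write
$$j_X:=J_X/H,\qquad \Delta_X(\pi'):=j_X(\pi')-j_X(\pi_k),\qquad b_k:=F(\pi_k)-dH,\qquad N:=-HM(\pi_k).$$
For large $K$, $N$ is positive and $\Theta(\kappa H^{3/2})$. By (5), (6), (11), and Lemma 1, every $\pi'\in\mathcal T$ satisfies
$$\ell_X=\Delta_X+O(\omega r),\qquad G=-N\big(\Delta_C+O(\omega r)\big), \tag{13}$$
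$$F(\pi')-F(\pi_k)=H\big(\Delta_C+O(r/K)\big),\qquad|\Delta_R|\le Br, \tag{14}$$
where $B$ is a constant. By Lemma 2 and Step 1, there is a constant $c\in(0,1]$ such that each $\tilde\pi\in\Pi$ yields a *test policy* in $\mathcal T$ with
$$\Delta_X=cr\big(\eta_X(\tilde\pi)-\eta_X(\pi_k)\big)+O(\omega r). \tag{15}$$

If (3) is feasible, then $G(\pi_{k+1})\le-b_k$. Otherwise, $G(\pi_{k+1})$ is at most the value of $G$ at the test policy of a cost maximizer. In both cases, (13) gives
$$\Delta_C(\pi_{k+1})\ge\min\{b_k/N,\ cr(\eta_{\max}-\eta_C(\pi_k))\}-O(\omega r). \tag{16}$$

**Step 3: Leaving the safe region.** Choose a constant $g>0$ with $d+3g\le\eta_{\max}$. Under (a), fix a reward maximizer $\pi^*$. By compactness, we may shrink $g$ so that
$$\eta_C(\pi^*)\ge d+3g,\qquad \eta_C(\pi)\le d+2g\ \Longrightarrow\ \eta_R(\pi)\le\eta_R(\pi^*)-g.$$
Put $u:=cg/2$ and $\Lambda:=2(B+u)/u$, and define
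$$\Psi_k:=j_R(\pi_k)+\Lambda\,(b_k)_+/H.$$
Consider the updates before the first index at which $b_k>gH$. For these, $\eta_C(\pi_k)\le d+2g$. We show that $\Psi_{k+1}-\Psi_k\ge ur/2$.

*Case 1: $b_k>urN$.* The minimum in (16) is at least $ur$, so (14) gives $b_{k+1}-b_k\ge Hur/2$. Hence,
$$\Psi_{k+1}-\Psi_k\ge-Br+\Lambda ur/2=ur.$$
Under (b), only this case occurs. Indeed, $urN=O(\kappa H^{3/2}\sqrt\delta)$ is below $b_0$ at every update, and $b_k$ keeps increasing.

*Case 2: $b_k\le urN$, under (a).* By (15), the test policy of $\pi^*$ has $\Delta_R,\Delta_C\ge2ur-O(\omega r)$. By (13), it satisfies
$$b_k+G\le Nr(-u+O(\omega))<0.$$
It is therefore feasible for (3), and optimality of $\pi_{k+1}$ gives $\Delta_R(\pi_{k+1})\ge ur$.

Moreover, $(b_{k+1})_+\ge(b_k)_+-O(Hr/K)$. This is trivial if $b_k\le0$, and otherwise follows from (16) and (14). Hence $\Psi_{k+1}-\Psi_k\ge ur-O(r/K)\ge ur/2$.

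While $b_k\le gH$, we have $0\le\Psi_k\le1+\Lambda g$. By (12), some $k_1=O(L/\sqrt\delta)$ therefore has $b_{k_1}>gH$.

**Step 4: Approaching the largest cost.** Since $\kappa\sigma/H=O(1/K)$, we have $j_C(\pi_{k_1})\ge d+g/2$. Whenever $j_C(\pi_k)\ge d+g/2$, we have $b_k\ge gH/2$, and (6) gives
$$b_k/N=\Omega\big(1/(\kappa\sqrt H)\big)\ge\sqrt\delta\ge cr.$$
The second term then attains the minimum in (16). For a constant $B'$, it follows that
$$j_C(\pi_{k+1})\ge(1-cr)\,j_C(\pi_k)+cr\,(\eta_{\max}-B'\omega). \tag{17}$$

For large $K$, $\eta_{\max}-B'\omega\ge d+g/2$. By induction, $j_C(\pi_k)\ge d+g/2$ and (17) hold for all $k\ge k_1$, so these iterates are unsafe. By (12) and (17), after $O(L\delta^{-1/2}\log H)$ further updates we always have
$$j_C(\pi_k)\ge\eta_{\max}-B'\omega-1/H.$$
Lemma 1(ii) gives the bound on $\eta_C$. Chebyshev's inequality gives $\Pr(C_{\pi_k}\le dH)\le\sigma^2/(gH/2)^2=O(1/H)$. ∎

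### D. Proof of Theorem 3

Identify $\pi\in\Pi$ with its stationary frequencies $x(s,a)=\nu^\pi(s)\pi(a|s)$. This is a homeomorphism onto the polytope $\mathcal X$ of probability vectors satisfying flow balance and $x(s,a)\ge p\sum_{a'}x(s,a')$. Both $\eta_R$ and $\eta_C$ are linear on $\mathcal X$.

Let $x^\circ$ correspond to $\pi^\circ$. Then $\eta_C(x^\circ)=d$, since otherwise $x^\circ$ would be a local, and hence global, reward maximizer.

As $\kappa=o(\sqrt H)$, we have $F/H\to\eta_C$ uniformly. Limits of safe policies therefore satisfy $\eta_C\le d$. Conversely, mixing $x^\circ$ with a cost minimizer gives points arbitrarily close to $x^\circ$ with $\eta_C<d$, and these are eventually safe. This proves the claim about the optimal value.

Since (3) is linear and $\mathcal T$ is a neighborhood of $\pi$ in $\Pi$, a safe policy $\pi$ is a fixed point exactly when
$$\text{no }\pi'\in\Pi\text{ satisfies both }\ell_R(\pi')>0\text{ and }F(\pi)+G(\pi')\le dH. \tag{18}$$
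By Lemma 1, uniformly on $\Pi$,
$$M(\pi)=1-\kappa\sqrt H\left(\frac{\eta_C(\pi)}{\sqrt2\,\varsigma(\pi)}+o(1)\right). \tag{19}$$

**Part (b).** Suppose the claim fails. Then, along a sequence $\gamma\to1$, there are safe fixed points $\pi_\gamma$ with $\liminf\eta_R(\pi_\gamma)\ge\eta_R(\pi^\circ)$. Uniqueness gives $\pi_\gamma\to\pi^\circ$. By (19), eventually $-M(\pi_\gamma)\ge c'\kappa\sqrt H$ for some $c'>0$.

Apply Lemma 2 with $t=1/(2\tau)$ and a reward maximizer $\pi^*$. Since the constraint is binding, $\pi^*$ has strictly larger reward and cost than $\pi^\circ$. Thus $\ell_R(\pi')$ and $\ell_C(\pi')$ are eventually bounded below by a positive constant. By (5), $G(\pi')<0$ eventually, which contradicts (18).

**Part (a).** Let $\mathcal N$ be the intersection of $\mathcal X$ with a small closed ball around $x^\circ$. By (19), we can choose it so that $m_0\le M\le1$ on $\mathcal N$, for some $m_0>0$ and all $\gamma$ near one. Choose $\check x\in\mathcal N$ with $\eta_C(\check x)=d-\xi$, where $\xi>0$, and put $\lambda_{\max}:=2/(m_0\xi)$.

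Regard $\ell_X$ and $G$ as linear functionals $\ell_X[v]$ and $G[v]$ of the direction $v=\pi'-\pi$. The proof of (5) applies to any $v$ with $\sum_av(a|s)=0$, with $\max|v|$ in place of $D$. For $x,x'\in\mathcal X$, where $x$ corresponds to $\pi$, define
$$v_{x,x'}(a|s):=\frac{x'(s,a)-\pi(a|s)\sum_{a'}x'(s,a')}{\nu^\pi(s)}.$$
This direction is bounded, linear in $x'$, and zero at $x'=x$. Flow balance gives
$$\sum_{s,a}x'(s,a)A_X^\pi(s,a)=\eta_X(x')-(1-\gamma)\sum_{s,a}x'(s,a)V_X^\pi(s).$$
By Lemma 1 and (5), uniformly over $x,x'\in\mathcal N$,
$$\ell_X[v_{x,x'}]=\eta_X(x')-\eta_X(x)+o(1),\qquad G[v_{x,x'}]/H=M(x)\,\ell_C[v_{x,x'}]+o(1). \tag{20}$$

On $\mathcal N\times[0,\lambda_{\max}]$, consider the correspondence
$$(x,\lambda)\mapsto\underset{x'\in\mathcal N}{\arg\max}\big(\ell_R[v_{x,x'}]-\lambda G[v_{x,x'}]/H\big)\ \times\ \underset{\lambda'\in[0,\lambda_{\max}]}{\arg\max}\ \lambda'\big(F(x)/H-d\big).$$
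Its domain is compact and convex, its graph is closed, and its values are nonempty and convex. By Kakutani's theorem [13], it has a fixed point $(x_\gamma,\lambda_\gamma)$.

Let $(\bar x,\bar\lambda,\bar m)$ be any limit point of $(x_\gamma,\lambda_\gamma,M(x_\gamma))$. By (20), $\bar x$ maximizes $\eta_R-\bar\lambda\bar m\,\eta_C$ on $\mathcal N$. Also, $\bar\lambda$ maximizes $\lambda(\eta_C(\bar x)-d)$ on $[0,\lambda_{\max}]$.

If $\bar\lambda=\lambda_{\max}$, then $\eta_C(\bar x)\ge d$. Comparison with $\check x$ would give $\eta_R(\bar x)-\eta_R(\check x)\ge\lambda_{\max}m_0\xi=2$, which is impossible. Hence $\bar\lambda<\lambda_{\max}$, so $\eta_C(\bar x)\le d$ and $\bar\lambda(\eta_C(\bar x)-d)=0$. Comparison with $x^\circ$ now gives $\eta_R(\bar x)\ge\eta_R(x^\circ)$, and uniqueness gives $\bar x=x^\circ$.

Thus $x_\gamma\to x^\circ$, and eventually $\lambda_\gamma<\lambda_{\max}$. The corresponding policy $\pi_\gamma$ is then safe and satisfies $\lambda_\gamma(F(\pi_\gamma)-dH)=0$. Since $x_\gamma$ eventually lies in the open ball, linearity gives
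$$\ell_R[v_{x_\gamma,x'}]\le\lambda_\gamma G[v_{x_\gamma,x'}]/H\qquad\text{for all }x'\in\mathcal X.$$

If $\pi'$ differs from $\pi_\gamma$ at one state only, then $v_{x_\gamma,x'}$ is a positive multiple of $\pi'-\pi_\gamma$. Summing over states gives $\ell_R(\pi')\le\lambda_\gamma G(\pi')/H$ for every $\pi'\in\Pi$. If $\pi'$ also satisfies the linearized constraint, then
$$\ell_R(\pi')\le\lambda_\gamma\big(dH-F(\pi_\gamma)\big)/H=0.$$
This verifies (18). ∎

### E. Proof of Corollary 1

Lemma 1(iii)–(iv) gives $G_0=H\ell_C+O(\kappa\sqrt HD)$. The proof of Theorem 3(a) therefore applies with $M\equiv1$ and yields fixed points.

An unsafe fixed point is infeasible for its own subproblem, so it must be returned by a recovery step. This forces $G_0\ge0$ on $\Pi$. However, an unsafe policy has $\eta_C\ge d-o(1)$, and Lemma 2 applied to a cost minimizer gives $G_0<0$. Hence, all fixed points are eventually safe.

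Finally, fix $\epsilon>0$ and choose $\tilde\pi$ with $\eta_C(\tilde\pi)<d$ and $\eta_R(\tilde\pi)\ge\eta_R(\pi^\circ)-\epsilon/2$. For any safe $\pi$ with $\eta_R(\pi)\le\eta_R(\pi^\circ)-\epsilon$, Lemma 2 with $t=1/(2\tau)$ eventually gives $\ell_R(\pi')>0$ and
$$\frac{F(\pi)+G_0(\pi')}H=(1-t)\frac{F(\pi)}H+t\,\eta_C(\tilde\pi)+o(1)<d.$$
Such a policy is not a fixed point. Every limit of fixed points thus solves the risk-neutral problem and equals $\pi^\circ$. ∎
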